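\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SG}{\mathrm{SG}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\tcbset{colback=gray!5!white,colframe=gray!75!black}

\title{Exact Thresholds for the Dominance of Stein Shrinkage\\ under Sub-Gaussian Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch normalization (BN) estimates one mean per channel, which invites the use of James--Stein (JS) shrinkage. Ivolgina, Fletcher and Vemuri (2025) stated that the JS-estimator keeps its dominance when a unit-variance Gaussian observation in dimension $p\ge3$ is perturbed by an independent sub-Gaussian vector with any variance proxy $\tau^2$. We prove that this holds if and only if $\tau^2\le(p-2)/2$. More generally, a Baranchik estimator with shrinkage constant $c$ dominates against all such attacks if and only if $c\le2(p-2-\tau^2)$, and we find the exact range for every noise covariance. Once $\tau^2\ge p-2$, no estimator of any form dominates the observation. We then drop the independence assumption. Against data-dependent attacks, the observation can be dominated if and only if $\tau<(\sqrt{p-1}-1)/(\sqrt{p-1}+1)$, and the positive-part JS-estimator dominates up to $\tau=1-1/\sqrt2+O(1/p)$. The main tool is a one-sided substitute for Stein's identity that holds for every sub-Gaussian vector.
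\end{abstract}

\noindent\textbf{Keywords:} James--Stein estimator, admissibility, sub-Gaussian perturbations, data-dependent attacks, batch normalization

\section{Introduction}

A BN layer \citep{IS15} standardizes each channel of a deep network with statistics computed from a mini-batch. It estimates many means at once, and this is the situation in which shrinkage lowers the mean squared error. \citet{KK24} reported empirical gains from JS shrinkage in normalization layers. \citet{IFV25} asked whether the theoretical advantage of shrinkage survives an adversarial attack. They modeled the attacked statistic as $Z=X+Y$, with $X\sim\mathcal N_p(\theta,I_p)$ and $Y$ an independent sub-Gaussian vector of variance proxy $\tau^2=2\varepsilon^2$. Their Theorem~1 states that $(1-(p-2)/\|Z\|^2)Z$ has smaller risk than $Z$ for every $\theta$ and every $p\ge3$.

The text before that theorem anticipates that $\varepsilon$ should be small, but the statement places no condition on it. The proof uses $\E\|Z\|^{-4}\le1/\E\|Z\|^4$, whereas Jensen's inequality gives the reverse. The question was therefore left unsettled at every attack level.

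\emph{In this paper we determine exactly how strong an attack Stein shrinkage can withstand.} There are three results.
\begin{enumerate}
\item For independent attacks, we give a necessary and sufficient condition for dominance throughout Baranchik's family, for any covariance of $X$ (Theorem~\ref{thm:main}). In particular, the statement of \citet{IFV25} is true for $\varepsilon^2\le(p-2)/4$ and false for larger $\varepsilon$.
\item With a corrected constant, shrinkage dominates whenever $\tau^2<p-2$. No estimator dominates for larger $\tau$, and no dominating estimator guarantees a larger first-order gain at distant means (Theorem~\ref{thm:adm}).
\item When the attack may depend on the data, we find the exact level at which dominance becomes impossible, and we give explicit dominating estimators below it (Theorem~\ref{thm:dep}).
\end{enumerate}

\subsection{A Brief Note on Shrinkage beyond Gaussian Noise}

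\citet{St56} proved that a Gaussian observation is an inadmissible estimator of its mean when $p\ge3$, and \citet{JS61} gave their explicit improvement. \citet{Ba70} extended it to monotone shrinkage functions bounded by $2(p-2)$. For a general covariance $\Sigma$, \citet{Bo75} obtained the bound $2(\tr\Sigma-2\lambda_{\max}(\Sigma))$.

Outside the Gaussian model, \citet{Br66} proved inadmissibility for a fixed noise law under moment conditions. Explicit improvements are known under spherical symmetry (see the survey by \citealp{BS12}), under sign invariance \citep{Xu97}, and for conditionally Gaussian noise with a compact parameter set \citep{Pc11}. An attack, however, has an unknown law and need not be symmetric. The question of improving on the usual estimator in a whole class of problems at once was studied by \citet{Br75} for classes of loss functions. \citet{CD23} computed exact minimax risks under Wasserstein perturbations. Their criterion is the maximum risk, while dominance compares risks at every parameter and every attack.

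The closest dominance result that we know is Theorem~3.1 of \citet{FGRS22}. If $Z-\theta$ has a Stein kernel lying between $\alpha_-I_p$ and $\alpha_+I_p$, it shows that $(1-c/\|Z\|^2)Z$ dominates $Z$ for $0<c<2p\alpha_--4\alpha_+$. If all we know is that $Y$ has a Stein kernel between $0$ and $\tau^2I_p$, which is stronger than sub-Gaussianity, this range is $c<2(p-2-2\tau^2)$. We obtain $c\le2(p-2-\tau^2)$ from sub-Gaussianity alone. For general attacks the difference is much larger. If $Y=\pm\tau e_1$ with a fair random sign, the Stein kernel of $Z_1-\theta_1$ exceeds $\tau e^{\tau^2/2}$ at the origin, and $\alpha_-\le1$. The kernel range is then empty for $\tau^2\ge2\log p$, while ours is nonempty for all $\tau^2<p-2$.

\subsection{Relevance of the Attack Level to BN}

The parameter $\tau$ measures the perturbation of a batch mean in units of its standard error. Perturbations that are independent across a batch average out at the same rate as the noise. A perturbation shared by the whole batch does not, and its effective size grows like the square root of the number of observations. Hence large values of $\tau$ can arise even when each activation changes very little.

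Section~\ref{sec:bn} sets out the model and the estimators. Section~\ref{sec:dom} states the theorems and outlines their proofs. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:conc} discusses their scope. Complete proofs are in Appendix~\ref{app}.

\section{Shrinkage of the BN Mean}\label{sec:bn}

Suppose that a layer with $p$ channels receives $n$ vectors $X^{(j)}+Y^{(j)}$, where the clean activations $X^{(j)}\sim\mathcal N_p(\mu,\Sigma)$ are independent. Multiplying the batch mean by $\sqrt n$ gives
\begin{equation}\label{eq:model}
Z=X+Y,\qquad X\sim\mathcal N_p(\theta,\Sigma),
\end{equation}
with $\theta=\sqrt n\,\mu$ and $Y=n^{-1/2}\sum_jY^{(j)}$. We work with \eqref{eq:model} from now on. An estimator is a measurable function of $Z$. Throughout, $p\ge3$ and $\Sigma$ is positive definite.

\begin{tcolorbox}[title=Baranchik Estimators]
Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing and Lipschitz, with $c=\lim_{s\to\infty}\phi(s)\in(0,\infty)$. We call
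\[
\hat\theta^\phi=\Big(1-\frac{\phi(\|Z\|^2)}{\|Z\|^2}\Big)Z
\]
a \emph{Baranchik estimator with constant $c$}.
\end{tcolorbox}

The choices $\phi(s)=c$, $\phi(s)=\min(s,c)$ and $\phi(s)=cs/(a+s)$ with $a>0$ give
\[
\hat\theta^{\rm JS}_c=\Big(1-\frac c{\|Z\|^2}\Big)Z,\qquad
\hat\theta^{+}_c=\Big(1-\frac c{\|Z\|^2}\Big)_+Z,\qquad
\hat\theta_{a,c}=\Big(1-\frac c{a+\|Z\|^2}\Big)Z .
\]
These are the JS-estimator, its positive part, and the estimator of \citet{St56}. The classical constant for $\Sigma=I_p$ is $c=p-2$.

\section{Exact Dominance Thresholds under Adversarial Attacks}\label{sec:dom}

Fix $\tau>0$. We write $Y\sim\SG(\tau^2)$ if
\[
\E\, e^{v^\top Y}\le e^{\tau^2\|v\|^2/2}\qquad\text{for all }v\in\R^p .
\]
This is the condition of \citet{IFV25} with $\tau^2=2\varepsilon^2$. It implies $\E Y=0$ and $\E(v^\top Y)^2\le\tau^2\|v\|^2$. By Hoeffding's lemma, it holds whenever $\E Y=0$ and $\|Y\|\le\tau$.

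An \emph{independent attack} is any $Y\sim\SG(\tau^2)$ that is independent of $X$. A \emph{data-dependent attack} is any $Y\sim\SG(\tau^2)$, with no restriction on its joint law with $X$. In both cases the attack may be chosen with knowledge of $\theta$. The \emph{gain} of an estimator $\hat\theta$ is the risk difference
\[
\Delta(\theta,Y)=\E\|Z-\theta\|^2-\E\|\hat\theta-\theta\|^2 .
\]
The estimator \emph{dominates} $Z$ over a class of attacks if $\Delta\ge0$ for every $\theta$ and every attack in the class, and $\Delta>0$ in at least one case. It \emph{strictly dominates} if $\Delta>0$ in every case. If no estimator dominates $Z$, then $Z$ is \emph{admissible} over the class.

\subsection{Dominance of Baranchik Estimators under Independent Perturbations}

Our first result shows that an independent attack subtracts exactly $\tau^2$ from the effective dimension in the classical condition.

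\begin{tcolorbox}[title=Exact Dominance Range under Independent Attacks]
\begin{theorem}\label{thm:main}
Let $k=\tr\Sigma-2\lambda_{\max}(\Sigma)-\tau^2$. A Baranchik estimator with constant $c$ dominates $Z$ over independent attacks if and only if
\[
c\le2k .
\]
In that case, for every $\theta$ and every independent attack, writing $\phi$ for $\phi(\|Z\|^2)$,
\begin{equation}\label{eq:gain}
\Delta(\theta,Y)\ \ge\ \E\,\frac{\phi\,(2k-\phi)}{\|Z\|^2}+2\,\E\big[e^{-\|X\|^2/(2\tau^2)}\phi\big]\ >\ 0 .
\end{equation}
\end{theorem}
\end{tcolorbox}

Stein's identity is not available for $Y$, which may even be discrete. The following inequality takes its place.

\begin{lemma}[A Stein inequality for sub-Gaussian vectors]\label{lem:stein}
Let $Y\sim\SG(\tau^2)$ and $x\in\R^p$, and suppose that $r=\|x+Y\|>0$ almost surely. For every bounded nondecreasing $w:[0,\infty)\to[0,\infty)$,
\[
\E\Big[w(r)\,\frac{Y^\top(x+Y)+\tau^2}{r^2}\Big]\ \ge\ e^{-\|x\|^2/(2\tau^2)}\,\E\,w(r).
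\]
\end{lemma}

\begin{proof}[Sketch of the Proof]
The fraction in the lemma is at least $1-\|x\|/r+\tau^2/r^2$. We bound $\|x\|/r-\tau^2/r^2$ above by a positive mixture of decreasing exponentials, whose mean the sub-Gaussian condition keeps below one. Monotonicity lets us insert the weight $w$. To prove the theorem, we condition on $Y$ and apply Stein's identity to the Gaussian part of the cross term. We then condition on $X$ and apply the lemma to the other part. For the converse, we place both $\theta$ and $Y$ along a leading eigenvector of $\Sigma$ and let $\|\theta\|\to\infty$.
\end{proof}

For the classical estimator, bounded attacks already attain the threshold.

\begin{corollary}\label{cor:js}
Let $\Sigma=I_p$. The estimator $\hat\theta^{\rm JS}_{p-2}$ dominates $Z$ over all independent $Y\sim\SG(2\varepsilon^2)$ if and only if $\varepsilon^2\le(p-2)/4$. Over independent mean-zero $Y$ with $\|Y\|\le\eta$, the exact condition is $\eta^2\le(p-2)/2$. Over those with $\|Y\|_\infty\le\eta$, it is $\eta^2\le(p-2)/(2p)$. In each case the dominance is strict.
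\end{corollary}

\subsection{Admissibility of the Observation under Strong Perturbations}

Theorem~\ref{thm:main} leaves open whether an estimator of some other form could resist a stronger attack. Our second result rules this out. It also identifies $p-2-\tau^2$ as the right replacement for the constant $p-2$.

\begin{tcolorbox}[title=Optimality among All Estimators]
\begin{theorem}\label{thm:adm}
Let $\Sigma=I_p$, so that $k=p-2-\tau^2$, and consider independent attacks.
\begin{enumerate}
\item[(a)] $Z$ is admissible if and only if $\tau^2\ge p-2$.
\item[(b)] If $\tau^2<p-2$, then $\hat\theta^{\rm JS}_k$ satisfies
\[
\inf_Y\Delta(\theta,Y)\ge\frac{k^2}{\|\theta\|^2+p(1+\tau^2)}\qquad\text{for all }\theta,
\]
and every estimator that dominates $Z$ satisfies
\[
\liminf_{\|\theta\|\to\infty}\ \|\theta\|^2\inf_Y\Delta(\theta,Y)\le k^2 .
\]
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{proof}[Sketch of the Proof]
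We follow the differential inequality method of \citet{HL51}, which \citet{St56} applied in the plane. We average the radial bias of a competing estimator over spheres. The case $Y=0$ forces this average to point toward the origin. A Gaussian attack parallel to $\theta$ then gives a Riccati inequality. Its solution blows up if $\tau^2\ge p-2$, or if the gain at distant means is too large.
\end{proof}

\subsection{Dominance under Data-Dependent Perturbations}

An adversary who sees $X$ can amplify the noise in the direction of $\theta$ and cancel part of it in the other $p-1$ directions. This leads to the quantities
\[
b=(1+\tau)^2,\qquad \kappa=(p-1)(1-\tau)^2-(1+\tau)^2,\qquad
\tau_*=\frac{\sqrt{p-1}-1}{\sqrt{p-1}+1}.
\]
For $\tau<1$, we have $\kappa>0$ exactly when $\tau<\tau_*$.

\begin{tcolorbox}[title=Exact Threshold under Data-Dependent Attacks]
\begin{theorem}\label{thm:dep}
Let $\Sigma=I_p$. Over data-dependent attacks, $Z$ is admissible if and only if $\tau\ge\tau_*$. For $\tau<\tau_*$ the following hold over this class.
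\begin{enumerate}
\item[(a)] If $0<c<2\kappa$ and $\sqrt a\ge250p/\min(1,\kappa-c/2)$, then $\hat\theta_{a,c}$ strictly dominates $Z$.
\item[(b)] If $16b\le c\le2\kappa-16b$, then $\hat\theta^+_c$ strictly dominates $Z$, with
\[
\Delta(\theta,Y)>\frac{c\,(2\kappa-16b-c)}{\|\theta\|^2+2\kappa}.
\]
\item[(c)] No Baranchik estimator with $c>2\kappa$ dominates $Z$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{proof}[Sketch of the Proof]
The negative statements use $Y=\tau(2uu^\top-I_p)(X-\theta)$, where $u$ is the direction of $\theta$. At $\tau=\tau_*$, this reproduces the attack of Theorem~\ref{thm:adm}(a) up to scale. Part (a) is an expansion in the manner of \citet{St56}, with a remainder that is uniform over attacks. For (b), we bound the loss by a function of a single variable with a sub-Gaussian lower tail, and use the same mixture of exponentials as in Lemma~\ref{lem:stein}.
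\end{proof}

\begin{remark}
Take $c=p-2$ and $\tau<1$, so that $1\le b\le4$. The theorem shows that $\hat\theta^+_{p-2}$ dominates if $p\ge66$ and $2(p-1)(1-\tau)^2\ge p+70$, and does not dominate if $2(p-1)(1-\tau)^2<p$. Its threshold is therefore $1-1/\sqrt2+O(1/p)$.

The untruncated JS-estimator cannot be used here. At $\theta=0$, the symmetric bounded attack $Y=-(1-\|X\|^p)X\,\mathbf 1\{\|X\|\le\tau\}$ gives $\E\|Z\|^{-2}=\infty$. Hence $\hat\theta^{\rm JS}_c$ has infinite risk, however small $\tau$ is.
\end{remark}

\section{Thresholds at Typical Layer Widths}\label{sec:num}

Table~\ref{tab} evaluates the formulas above; it involves no simulation. Against independent attacks, the tolerable level grows like $\sqrt p$. Against data-dependent attacks, it stays below the standard deviation of the noise at every width.

\begin{table}[h]
\centering
\begin{tabular}{rcccc}
\toprule
&\multicolumn{2}{c}{Independent attacks}&\multicolumn{2}{c}{Data-dependent attacks}\\
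$p$&$\hat\theta^{\rm JS}_{p-2}$&best estimator&$\hat\theta^+_{p-2}$&best estimator\\
\midrule
64&5.57&7.87&$[0.170,\,0.281]$&0.776\\
256&11.27&15.94&$[0.255,\,0.290]$&0.882\\
1024&22.61&31.97&$[0.283,\,0.293]$&0.939\\
\bottomrule
\end{tabular}
\caption{The level $\tau$ at which dominance ends, for $\Sigma=I_p$. The intervals are the bounds from Theorem~\ref{thm:dep}(b) and (c).}
\label{tab}
\end{table}

\section{Discussion and Conclusion}\label{sec:conc}

The thresholds have a common explanation. Noise orthogonal to $\theta$ lengthens $Z$, and shrinkage corrects for this. Noise parallel to $\theta$ works against shrinkage. At distant means, a gain is possible when the total orthogonal variance exceeds the parallel variance. For $\Sigma=I_p$, the smallest excess that the adversary can arrange is $k$ for independent attacks and $\kappa$ for data-dependent ones. Our theorems show that this comparison decides admissibility, over all means and all sub-Gaussian laws.

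The results assume that $\Sigma$ and a bound on $\tau$ are known. They concern the BN mean, and make no claim about the variance estimator of \citet{IFV25} or about the accuracy of a trained network. As in that paper, the attack has mean zero; Remark~\ref{rem:bias} shows that this is necessary. For data-dependent attacks, we have located the largest valid constant of the positive-part estimator only to within an additive $16b\le64$, when $\kappa\ge16b$.

\appendix
\section{Detailed Proofs}\label{app}

Write $\xi=X-\theta$ and $W=Z-\theta=\xi+Y$. An estimator $Z-g(Z)$ with $\E\|g(Z)\|^2<\infty$ has gain
\begin{equation}\label{eq:basic}
\Delta=\E\big[2W^\top g(Z)-\|g(Z)\|^2\big].
\end{equation}
We use the following standard facts. The first is from \citet{St81}, and the next two can be found in \citet{BLM13}.
\begin{itemize}
\item[(F1)] If $V\sim\mathcal N_p(\mu,S)$ and $g$ is weakly differentiable with $\E\|\nabla g(V)\|<\infty$, then $\E[(V-\mu)^\top g(V)]=\E\tr(S\nabla g(V))$.
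\item[(F2)] If $f,h$ are bounded and nondecreasing and $r$ is a real random variable, then $\E[f(r)h(r)]\ge\E f(r)\,\E h(r)$.
\item[(F3)] An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\operatorname{Var}f\le L^2$ and $\E e^{\lambda(f-\E f)}\le e^{\lambda^2L^2/2}$.
\item[(F4)] If $\E e^{\lambda U_i}\le e^{\lambda^2\sigma_i^2/2}$ for $i=1,2$ and all $\lambda\ge0$, then $\E e^{\lambda(U_1+U_2)}\le e^{\lambda^2(\sigma_1+\sigma_2)^2/2}$ for all $\lambda\ge0$. This is H\"older's inequality with exponents $(\sigma_1+\sigma_2)/\sigma_i$, and it needs no independence.
\end{itemize}

\subsection{Proof of Lemma~\ref{lem:stein}}

Expressing negative moments through the moment generating function is classical \citep{CDFP81}. We need a version in which the weight stays nonnegative.

\begin{lemma}\label{lem:H}
For $A\ge0$ and $\sigma>0$, let
\[
H(s)=\int_0^{A/\sigma^2}(A-\sigma^2\lambda)\,e^{-\lambda s}\,d\lambda,\qquad s\in\R .
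\]
Then $H$ is nonnegative and nonincreasing, and $H(s)\ge A/s-\sigma^2/s^2$ for $s>0$. If $\E e^{-\lambda U}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda\ge0$, then
\[
\E H(A+U)\le1-e^{-A^2/(2\sigma^2)} .
\]
\end{lemma}

\begin{proof}
The first two properties hold because $A-\sigma^2\lambda\ge0$ on the range of integration. Integration by parts gives $H(s)=A/s-\sigma^2(1-e^{-As/\sigma^2})/s^2$ for $s>0$, which proves the third. By Tonelli's theorem,
\[
\E H(A+U)\le\int_0^{A/\sigma^2}(A-\sigma^2\lambda)\,e^{-\lambda A+\sigma^2\lambda^2/2}\,d\lambda=1-e^{-A^2/(2\sigma^2)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Write $x=tu$ with $t\ge0$ and $\|u\|=1$. Take $H$ from Lemma~\ref{lem:H} with $A=t$ and $\sigma=\tau$. Since $Y^\top(x+Y)=r^2-x^\top(x+Y)\ge r^2-tr$,
\[
\frac{Y^\top(x+Y)+\tau^2}{r^2}\ge1-\frac tr+\frac{\tau^2}{r^2}\ge1-H(r).
\]
The function $1-H$ is bounded and nondecreasing on $[0,\infty)$. So the expectation in the lemma is well defined, and by (F2) it is at least $\E w(r)\,(1-\E H(r))$. Finally, $r\ge t+u^\top Y$ gives
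\[
\E H(r)\le\E H(t+u^\top Y)\le1-e^{-t^2/(2\tau^2)}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:js}}

Let $g(z)=\phi(\|z\|^2)z/\|z\|^2$. It is weakly differentiable, with $\|g(z)\|\le c/\|z\|$ and $\|\nabla g(z)\|\le C(1+\|z\|^{-2})$. For a positive definite $S$, put $q_S(z)=z^\top Sz/\|z\|^2$. Then, almost everywhere,
\begin{equation}\label{eq:div}
\tr(S\nabla g(z))=\frac{\phi(\|z\|^2)\,(\tr S-2q_S(z))}{\|z\|^2}+2\phi'(\|z\|^2)\,q_S(z).
\end{equation}
If $V\sim\mathcal N_p(\mu,S)$, then $\E\|V\|^{-2}$ is bounded uniformly in $\mu$, because the density is bounded and $p\ge3$. Hence (F1) applies to $g$. It also follows that $\E\|Z\|^{-2}<\infty$ under every independent attack, so all the terms below are integrable.

The necessity statements rest on the following limit.

\begin{lemma}\label{lem:far}
Suppose that $\theta=tu$ with $\|u\|=1$, and that $W\sim\mathcal N_p(0,S)$ with $S$ fixed and positive definite. The gain of a Baranchik estimator with constant $c$ satisfies
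\[
\liminf_{t\to\infty}t^2\Delta=c\,(2\tr S-4u^\top Su-c).
\]
\end{lemma}

\begin{proof}
Let $h$ be bounded and measurable, with $h(tu+y)\to h_\infty$ for each fixed $y$. We first show that
\begin{equation}\label{eq:limit}
t^2\,\E\big[h(Z)/\|Z\|^2\big]\to h_\infty .
\end{equation}
On $\{\|Z\|\ge t/2\}$ we apply bounded convergence. On the ball $\|z\|<t/2$, the density of $Z$ is at most $Ce^{-t^2/(8\lambda_{\max}(S))}$ and the integral of $\|z\|^{-2}$ is $O(t^{p-2})$. This part therefore tends to zero, and \eqref{eq:limit} follows.

By \eqref{eq:basic}, (F1) and \eqref{eq:div},
\[
\Delta=\E\,\frac{\phi\,(2\tr S-4q_S(Z)-\phi)}{\|Z\|^2}+4\,\E\big[\phi'(\|Z\|^2)\,q_S(Z)\big].
\]
By \eqref{eq:limit}, $t^2$ times the first term converges to the stated value. The second term is nonnegative and $q_S$ is bounded, so it remains to show that $\liminf t^2\,\E\phi'(\|Z\|^2)=0$.

Let $L$ be the Lipschitz constant of $\phi$. For every $v$ we have $\int_\R|x|\phi'(x^2+v^2)\,dx\le c$, and hence $\int_\R\phi'(x^2+v^2)\,dx\le c+2L$. Substituting $x=t+u^\top W$ and using $t\le|x|+\|W\|$ gives
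\[
\int_0^\infty t\,\E\phi'(\|tu+W\|^2)\,dt\le c+(c+2L)\,\E\|W\|<\infty .
\]
Since $\int_1^\infty dt/t=\infty$, the lower limit is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $Y$ and apply (F1) and \eqref{eq:div}. Since $\phi'\ge0$ and $0\le q_\Sigma\le\lambda_{\max}(\Sigma)$,
\[
\E[\xi^\top g(Z)]\ge\big(\tr\Sigma-2\lambda_{\max}(\Sigma)\big)\,\E\frac{\phi}{\|Z\|^2}.
\]
Next condition on $X$. As $Z\ne0$ almost surely, Lemma~\ref{lem:stein} applies for almost every value of $X$, with $w(r)=\phi(r^2)$. It gives
\[
\E[Y^\top g(Z)]\ge-\tau^2\,\E\frac{\phi}{\|Z\|^2}+\E\big[e^{-\|X\|^2/(2\tau^2)}\phi\big].
\]
Substituting both bounds into \eqref{eq:basic} proves the first inequality in \eqref{eq:gain}. If $c\le2k$, the first expectation in \eqref{eq:gain} is nonnegative. The second is positive, because $Z$ has a positive density and $\phi$ is not identically zero.

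Now let $c>2k$. Let $u$ be a unit eigenvector for $\lambda_{\max}(\Sigma)$. Take $Y=\tau\zeta u$, with $\zeta\sim\mathcal N(0,1)$ independent of $X$. Then $W\sim\mathcal N_p(0,S)$ with $S=\Sigma+\tau^2uu^\top$, and $\tr S-2u^\top Su=k$. Lemma~\ref{lem:far} gives $\liminf t^2\Delta(tu,Y)=c(2k-c)<0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:js}]
Set $\tau=\sqrt2\,\varepsilon$, $\tau=\eta$ and $\tau=\sqrt p\,\eta$ in the three cases. Each stated condition then reads $\tau^2\le(p-2)/2$, and each class consists of $\SG(\tau^2)$ vectors. Sufficiency follows from Theorem~\ref{thm:main}.

For necessity, let $u=p^{-1/2}(1,\dots,1)$ and $Y=\pm\tau u$ with a fair random sign. This attack belongs to the class in all three cases. Put $f(x)=\E[u^\top(xu+\xi)/\|xu+\xi\|^2]$. By \eqref{eq:basic} and (F1),
\[
\Delta(tu,Y)=(p-2)^2\,\E\|Z\|^{-2}+(p-2)\,\tau\,\big(f(t+\tau)-f(t-\tau)\big).
\]
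With $V=xu+\xi$, we have $f'(x)=\E\big[\|V\|^{-2}-2(u^\top V)^2\|V\|^{-4}\big]$. So \eqref{eq:limit} gives $x^2f'(x)\to-1$ and $t^2\,\E\|Z\|^{-2}\to1$. Hence $t^2\Delta(tu,Y)\to(p-2)(p-2-2\tau^2)$, which is negative if $\tau^2>(p-2)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adm}}

If $k>0$, then \eqref{eq:gain} and Jensen's inequality show that $\hat\theta^{\rm JS}_k$ has gain at least $k^2/\E\|Z\|^2$. Also $\E\|Z\|^2\le\|\theta\|^2+p(1+\tau^2)$. This proves the first claim in (b), and the inadmissibility of $Z$ for $\tau^2<p-2$.

For the remaining claims, let $Z-g(Z)$ be any estimator whose gain is nonnegative for all $\theta$ and all independent attacks. If $g=0$ almost everywhere, the gain is identically zero. So assume that this is not the case.

\medskip\noindent\textbf{Step 1: no attack.}
Put $Q(\mu)=\E\|g(\mu+\xi)\|^2>0$ and $G(\mu)=\E g(\mu+\xi)$. When $Y=0$, both $Z$ and $Z-g(Z)$ have risk at most $p$. So $Q\le4p$ by the triangle inequality in $L^2$. The Gaussian convolution $G$ is smooth, and each of its derivatives has the form $\E[P(\xi)g(\mu+\xi)]$ for a polynomial $P$. By Cauchy--Schwarz, $G$ and all its derivatives are bounded. Moreover $\dv G(\mu)=\E[\xi^\top g(\mu+\xi)]$. Conditioning on $Y$ in \eqref{eq:basic} gives
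\begin{equation}\label{eq:cond}
\Delta(\theta,Y)=\E\big[2\dv G(\theta+Y)-Q(\theta+Y)+2Y^\top G(\theta+Y)\big].
\end{equation}
Taking $Y=0$ shows that $\dv G\ge Q/2>0$ everywhere.

Let $\omega$ be the uniform probability measure on the unit sphere. For $x\in\R$, define
\[
\gamma(x)=\int u^\top G(xu)\,\omega(du),\qquad \ell(x)=\int_0^1\gamma'(sx)\,ds .
\]
Then $\gamma$ is odd, $\ell$ is even and $\gamma(x)=x\ell(x)$. Both functions are smooth and bounded, with bounded derivatives. For $x>0$, the divergence theorem gives
\[
x^{p-1}\gamma(x)=\int_0^xs^{p-1}\int\dv G(su)\,\omega(du)\,ds .
\]
We differentiate, and extend to $x\le0$ by evenness and continuity, to get
\begin{equation}\label{eq:avg}
\int\dv G(xu)\,\omega(du)=\gamma'(x)+(p-1)\ell(x),\qquad x\in\R .
\end{equation}
Since $\dv G>0$, the function $x^{p-1}\gamma(x)$ is strictly increasing on $[0,\infty)$. Therefore
\begin{equation}\label{eq:pos}
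\ell\ge0\ \text{ on }\R,\qquad \ell(x)\ge\gamma(1)\,x^{-p}>0\ \text{ for }x\ge1 .
\end{equation}

\medskip\noindent\textbf{Step 2: a radial attack.}
Fix $0<\rho\le\tau$. For $t>0$, take $\theta=tu$ and $Y=\rho\zeta u$ with $\zeta\sim\mathcal N(0,1)$. Let $\bar\Delta(t)\ge0$ be the gain averaged over $u\sim\omega$. Put
\[
T=t+\rho\zeta,\qquad \Gamma(t)=\E\gamma(T),\qquad \Lambda(t)=\E\ell(T)\ge0 .
\]
Integration by parts in $\zeta$ gives $\E[\rho\zeta\gamma(T)]=\rho^2\Gamma'$ and $\Gamma=\E[T\ell(T)]=t\Lambda+\rho^2\Lambda'$. By Jensen's inequality, $\E\int Q(Tu)\,\omega(du)\ge\E\gamma(T)^2\ge\Gamma^2$. Hence \eqref{eq:cond} and \eqref{eq:avg} yield
\[
\bar\Delta\le2(1+\rho^2)\Gamma'+2(p-1)\Lambda-\Gamma^2 .
\]
Multiply by $t$ and substitute $t\Lambda=\Gamma-\rho^2\Lambda'$. In terms of
\[
\Psi(t)=(1+\rho^2)\,t\,\Gamma(t)-(p-1)\rho^2\Lambda(t),
\]
we obtain
\begin{equation}\label{eq:ric}
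t\bar\Delta\le2\Psi'+2(p-2-\rho^2)\Gamma-t\Gamma^2,\qquad \Psi\le(1+\rho^2)\,t\,\Gamma .
\end{equation}
We will use the following fact.
\begin{quote}
$(\ast)$ For $C,t_0>0$, no positive $C^1$ function on $[t_0,\infty)$ satisfies $t\Psi'\ge C\Psi^2$.
\end{quote}
Indeed, integrating $(-1/\Psi)'\ge C/t$ would give $1/\Psi(t_0)\ge C\log(t/t_0)$ for all $t\ge t_0$.

\medskip\noindent\textbf{Step 3: admissibility for $\tau^2\ge p-2$.}
Choose $\rho^2=p-2$. Then \eqref{eq:ric} gives $\Psi'\ge t\Gamma^2/2\ge0$, and
\[
\Psi(t)=(p-1)\,\E\big[(tT-\rho^2)\,\ell(T)\big].
\]
Let $t\ge\rho^2+1$. On $\{T\ge1\}$ we have $tT-\rho^2\ge1$. By \eqref{eq:pos}, this event contributes at least
\[
\gamma(1)\,(t+1)^{-p}\,\mathbb P(0\le\rho\zeta\le1)
\]
to the expectation. The contribution of $\{T<1\}$ is at most $\|\ell\|_\infty\,\E[(t|T|+\rho^2)\mathbf 1\{T<1\}]$ in absolute value, and this decays faster than every power of $t$. So $\Psi(t_0)>0$ for some $t_0$, and by monotonicity $\Psi>0$ on $[t_0,\infty)$. On that interval \eqref{eq:ric} gives
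\[
t\Psi'\ge\frac{(t\Gamma)^2}2\ge\frac{\Psi^2}{2(p-1)^2},
\]
which contradicts $(\ast)$. Thus $g=0$ almost everywhere, and (a) is proved. The argument used only the noise laws $W\sim\mathcal N_p(0,I_p)$ and $W\sim\mathcal N_p(0,I_p+(p-2)uu^\top)$.

\medskip\noindent\textbf{Step 4: the upper bound in (b).}
Choose $\rho=\tau$. If the bound fails, there is $\eta>0$ such that $t^2\bar\Delta(t)\ge k^2+\eta$ for all large $t$. Multiplying the first inequality in \eqref{eq:ric} by $t$ and completing the square gives
\[
2t\Psi'\ge\eta+(t\Gamma-k)^2 .
\]
Hence $\Psi\to\infty$. By the second inequality in \eqref{eq:ric}, we then have $t\Gamma-k\ge\Psi/(2+2\tau^2)>0$ for all large $t$. This again contradicts $(\ast)$. \qed

\begin{remark}\label{rem:bias}
If deterministic perturbations with $\|Y\|\le\eta$ are allowed, then $Z$ is admissible for every $\eta>0$. Step~1 still applies. Taking $\theta=(x+\eta)u$ and $Y=-\eta u$ in \eqref{eq:cond} and averaging over $u$ gives $\gamma^2\le2\gamma'+2((p-1)/x-\eta)\gamma$. Thus the positive function $\gamma$ satisfies $\gamma'\ge\gamma^2/2$ for all large $x$, which contradicts $(\ast)$.
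\end{remark}

\subsection{Proof of Theorem~\ref{thm:dep}}

Let $\tau<1$, and let $u$ be a unit vector. The attacks $Y=-\tau\xi$ and $Y=\tau(2uu^\top-I_p)\xi$ both have law $\mathcal N_p(0,\tau^2I_p)$. They make $W$ a centered Gaussian vector, with respective covariances
\begin{equation}\label{eq:refl}
(1-\tau)^2I_p\qquad\text{and}\qquad S=(1+\tau)^2uu^\top+(1-\tau)^2(I_p-uu^\top).
\end{equation}
Since $\tr S-2u^\top Su=\kappa$, Lemma~\ref{lem:far} proves (c).

\medskip\noindent\textbf{Admissibility for $\tau\ge\tau_*$.}
Let $\hat\theta$ have nonnegative gain for all $\theta$ and all data-dependent attacks. These include the attacks of level $\tau_*$. At that level, the two covariances in \eqref{eq:refl} equal $(1-\tau_*)^2$ times $I_p$ and $I_p+(p-2)uu^\top$. Apply Steps 1--3 above to the estimator $z\mapsto\hat\theta((1-\tau_*)z)/(1-\tau_*)$. They show that $\hat\theta(z)=z$ almost everywhere.

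A data-dependent attack can put mass on a null set, so one more step is needed. Fix $\theta$ and take $Y=-\xi\,\mathbf 1\{\|\xi\|\le\tau\}$, which has mean zero and norm at most $\tau$. The law of $Z$ is an atom at $\theta$ plus an absolutely continuous part. The gain is therefore $-\mathbb P(\|\xi\|\le\tau)\,\|\hat\theta(\theta)-\theta\|^2$. Hence $\hat\theta(z)=z$ for every $z$, and $Z$ is admissible.

\medskip
From now on $\tau<\tau_*$. Inadmissibility in this range follows from (a). The estimators and the class of attacks are invariant under rotations, so we take $\theta=te_1$ with $t\ge0$.

\medskip\noindent\textbf{Proof of (a).}
We have $\E W=0$, and $1-\tau\le\|W_i\|_{L^2}\le1+\tau$ by the triangle inequality. So
\begin{equation}\label{eq:second}
\E\|W\|^2-2\,\E W_1^2\ge\kappa .
\end{equation}
By (F4), $W\sim\SG(b)$. Thus $\mathbb P(|W_i|>s)\le2e^{-s^2/(2b)}$, which gives $\E W_i^4\le16b^2$ and $\|W_i^2\|_{L^2}\le16$. Put
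\[
B=\|W\|^2-\frac c2,\qquad D_0=a+t^2+\frac c2,\qquad D=a+\|Z\|^2=D_0+2tW_1+B .
\]
Since $\|Z\|^2\le D$ and $W^\top Z-c/2=tW_1+B$, equation \eqref{eq:basic} gives $\Delta\ge2c\,\E[(tW_1+B)/D]$. Writing $D_0/D=1-(2tW_1+B)/D$, we get
\[
\frac{D_0\Delta}{2c}\ge\E B-\E\frac{(tW_1+B)(2tW_1+B)}D\ge\E B-2\,\E\frac{(t|W_1|+|B|)^2}D .
\]
Now $t\le|Z_1|+|W_1|\le\sqrt D+|W_1|$ and $D\ge a$. Therefore
\[
\frac{t|W_1|+|B|}{\sqrt D}\le|W_1|+\frac{W_1^2+|B|}{\sqrt a}.
\]
Because $c/2<\kappa<p$, the last fraction has $L^2$ norm at most $(16+17p)/\sqrt a\le\eta$, where $\eta=23p/\sqrt a$. The condition on $a$ gives $10\eta<\min(1,\kappa-c/2)$. Using $\|W_1\|_{L^2}\le2$ and \eqref{eq:second}, we conclude that
\[
\frac{D_0\Delta}{2c}\ge\E B-2\big(\|W_1\|_{L^2}+\eta\big)^2\ge\kappa-\frac c2-10\eta>0 .
\]

\medskip\noindent\textbf{Proof of (b).}
The hypothesis implies $\kappa\ge16b$. Let $m=p-1$, and let the subscript $\perp$ denote the last $m$ coordinates. Put
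\[
x=Z_1,\qquad v=\|Z_\perp\|=\|W_\perp\|,\qquad r=\sqrt{x^2+v^2},\qquad M=t^2+\kappa .
\]

\emph{A pointwise bound on the loss.} Define $F=1+(\|\hat\theta^+_c-\theta\|^2-\|Z-\theta\|^2)/(2c)$, so that $\Delta=2c(1-\E F)$. Explicitly,
\[
F(x,v)=\begin{cases}(tx+c/2)/r^2,&r^2\ge c,\\[2pt] 1+(2tx-r^2)/(2c),&r^2<c.\end{cases}
\]
Let $J=J(x,v)=tx+2\sqrt\kappa\,v-c/2$. We claim that
\begin{equation}\label{eq:point}
F\le\frac M{\max(J,16b)} .
\end{equation}
If $r^2\ge c$, then $F\le t/\sqrt c+1/2$. If $r^2<c$, then $2tx-r^2\le t^2$. In both cases $F\le1+t^2/(2c)\le M/(16b)$. It remains to prove $F\le M/J$ when $J>0$, and this condition forces $r>0$.

Suppose first that $x\ge0$. Then $F\le(tx+c/2)/r^2$, because for $r^2<c$ the difference is
\[
tx\Big(\frac1{r^2}-\frac1c\Big)+\Big(\frac c{2r^2}+\frac{r^2}{2c}-1\Big)\ge0 .
\]
The arithmetic--geometric mean and Cauchy--Schwarz inequalities give
\[
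(tx+c/2)\,J\le(tx+\sqrt\kappa\,v)^2\le Mr^2 ,
\]
so $F\le M/J$. Suppose next that $x<0$. Then $J(0,v)\ge J(x,v)>0$. Since $F(0,\cdot)$ is decreasing,
\[
F(x,v)\le F(0,r)\le F(0,v)\le\frac M{J(0,v)}\le\frac M{J(x,v)} .
\]
This proves \eqref{eq:point}.

\emph{A lower tail bound.} Let $U=tW_1+2\sqrt\kappa\,(v-\sqrt\kappa)$ and $L^2=t^2+4\kappa$. We claim that
\begin{equation}\label{eq:tail}
\E e^{-\lambda U}\le e^{\lambda^2bL^2/2}\qquad\text{for all }\lambda\ge0 .
\end{equation}
Since $\kappa\le m(1-\tau)^2-1$, we have $(\sqrt\kappa+\tau\sqrt m)^2\le m-1$. By (F3), $m-1\le(\E\|\xi_\perp\|)^2$. Together with $v\ge\|\xi_\perp\|-\|Y_\perp\|$, this gives $-U\le U_1+U_2$, where
\[
U_1=-t\xi_1-2\sqrt\kappa\,\big(\|\xi_\perp\|-\E\|\xi_\perp\|\big),\qquad
U_2=-tY_1+2\sqrt\kappa\,\big(\|Y_\perp\|-\tau\sqrt m\big).
\]
The variable $U_1$ is a centered $L$-Lipschitz function of $\xi$. So $\E e^{\lambda U_1}\le e^{\lambda^2L^2/2}$ by (F3).

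For $U_2$ we use Gaussian linearization, as in \citet{HKZ12}. Let $V=Y/\tau\sim\SG(1)$, and let $N\sim\mathcal N_m(0,I_m)$ be independent of $V$. For $\alpha\in\R$ and $0<s<1$,
\[
\E e^{\alpha V_1+s\|V_\perp\|^2/2}=\E e^{\alpha V_1+\sqrt s\,N^\top V_\perp}
\le\frac{e^{\alpha^2/2}}{(1-s)^{m/2}}\le\exp\Big(\frac{\alpha^2}2+\frac{ms}{2(1-s)}\Big).
\]
For $\beta>0$, use $\beta\|V_\perp\|\le s\|V_\perp\|^2/2+\beta^2/(2s)$ with $s=\beta/(\beta+\sqrt m)$. This gives
\[
\E e^{\alpha V_1+\beta(\|V_\perp\|-\sqrt m)}\le e^{(\alpha^2+\beta^2)/2}.
\]
With $\alpha=-\lambda\tau t$ and $\beta=2\lambda\tau\sqrt\kappa$, we get $\E e^{\lambda U_2}\le e^{\lambda^2\tau^2L^2/2}$. Now (F4) proves \eqref{eq:tail}.

\emph{Conclusion.} Let $A=t^2+2\kappa-c/2-8b$. Then $A\ge M>0$ by hypothesis, and $A+U=J-8b$. Take $H$ from Lemma~\ref{lem:H} with this $A$ and with $\sigma^2=4bA$. Since $\sigma^2\ge4bM\ge bL^2$, the bound \eqref{eq:tail} gives $\E H(J-8b)<1$. For $s\ge8b$,
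\[
H(s)\ge\frac{A(s-4b)}{s^2}\ge\frac A{s+8b},
\]
and for $s<8b$ we have $H(s)\ge H(8b)\ge A/(16b)$. Hence $H(J-8b)\ge A/\max(J,16b)$. By \eqref{eq:point}, $F\le(M/A)\,H(J-8b)$, so $\E F<M/A$. Therefore
\[
\Delta>\frac{2c\,(A-M)}A\ge\frac{c\,(2\kappa-16b-c)}{t^2+2\kappa}\ge0 ,
\]
which completes the proof. \qed

\end{document}
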